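# Short proofs for decision-dependent information discovery with one robust cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** *robust optimization, information discovery, budgeted uncertainty, linear programming, complexity.*

## 1 Introduction

In robust optimization with Decision-Dependent Information Discovery (DDID), some uncertain coefficients may be inspected before a solution is chosen. Vayanos, Georghiou and Yu [10] introduced the model and approximated it through K-adaptability. For uncertain costs, Omer, Poss and Rougier [9] gave exact formulations, and Chen, German, Omer and Poss [1] proved NP-completeness already for the selection of two items. For one uncertain constraint, Chen, Goerigk and Poss [2] studied selection under a discrete budget, and Chen and Poss [3] studied general combinatorial problems under a continuous budget. This note gives short, complete proofs of the two theorems of [3].

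Let $[n]=\{1,\dots,n\}$. An instance of a combinatorial optimization problem $\Pi$ specifies a set of solutions $\mathcal Y\subseteq\{0,1\}^n$. Given also any costs $c\in\mathbb Z_{\ge0}^n$, any set $S\subseteq[n]$ and any integer $k$, the cardinality-constrained version of $\Pi$ is

$$\min_{y\in\mathcal Y}\Big\{c^Ty \;\Big|\; \sum_{i\in S}y_i\le k\Big\}. \tag{GenCard-Π}$$

Solving it means returning an optimal solution or reporting infeasibility. A minimum over the empty set is $+\infty$.

In the version with information discovery, the coefficients of the constraint range over

$$\Xi=\Big\{\xi\in[0,1]^n \;\Big|\; \sum_{i\in[n]}\xi_i\le\Gamma\Big\},$$

where $\Gamma\ge0$ is rational. If the items of $Q\subseteq[n]$ are queried and the adversary answers according to $\mu\in\Xi$, the scenarios that remain possible form the set $\Xi(Q,\mu)=\{\xi\in\Xi\mid \xi_i=\mu_i,\ \forall i\in Q\}$. For integers $b$ and $0\le q\le n$, the problem is

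$$\min_{Q\subseteq[n],\ |Q|=q}\Phi(Q),\qquad \Phi(Q)=\max_{\mu\in\Xi}\ \min_{y\in\mathcal Y}\big\{c^Ty \;\big|\; \xi^Ty\le b,\ \forall\xi\in\Xi(Q,\mu)\big\}. \tag{DDID-Π}$$

DDID-Selection is the case $\mathcal Y=\{y\in\{0,1\}^n\mid\sum_i y_i=p\}$, with $p$ part of the input.

### 1.1 Our contributions

Both theorems below are due to Chen and Poss [3], apart from the restriction on $b$ and $\Gamma$ in the first. Our contribution lies in the proofs.

**Theorem 1** *When $q$ is part of the input, DDID-Selection is NP-hard, even for $b=1$ and $\Gamma=2$.*

**Theorem 2** *Let $q$ be a constant. If GenCard-Π is solvable in polynomial time, then so is DDID-Π.*

The proof of Theorem 2 in [3] builds a short list of solutions and asks, for each of them, whether some answer $\mu$ makes it optimal. That solution must be feasible under $\mu$, which is a non-convex condition on $\mu$. The argument uses a closed form of the robust constraint, a characterization of $\Phi(Q)$ by the solutions that can be optimal, a boundedness test and an optimality test. Each test takes a family of linear programs, and the proofs of both tests are omitted there.

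We ask instead whether some answer makes every solution of cost at most $t$ *infeasible*. This question is a linear program by the very definition of $\Phi$, so none of those four steps is needed. From [3] we keep only the list, which we justify directly by symmetry. The proof consists of one lemma (Section 2) and an enumeration (Section 3.1).

The devices we use are known. Fixing a cost threshold is the classical approach to bottleneck problems [4], and it is applied to DDID with uncertain costs in [1]. Giving each candidate solution its own copy of the uncertain vector comes from K-adaptability for DDID [10]. Expressing a violated constraint with a slack $\varepsilon$ appears in [6].

For Theorem 1, Chen and Poss announce a reduction from Partition, which they leave out because of its length. Section 4 gives a reduction from the same problem in a few lines. It queries every item and uses one explicit answer of the adversary.

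The only external results needed are that rational linear programs can be solved in polynomial time [7] and that Partition is NP-complete [5, 8].

## 2 Reformulation of $\Phi(Q)$

Fix $Q$ with $|Q|=q$ and let $\bar Q=[n]\setminus Q$. We say that $\mu\in\Xi$ *excludes* $y$ if $\xi^Ty>b$ for some $\xi\in\Xi(Q,\mu)$. For every number $t$, the definition of $\Phi$ reads

$$\Phi(Q)>t\iff\text{some }\mu\in\Xi\text{ excludes every }y\in\mathcal Y\text{ with }c^Ty\le t. \tag{1}$$

Only a few solutions have to be checked in (1). For each $R\subseteq Q$ and $k\in\{0,\dots,n\}$, choose a cheapest element $y^{R,k}$ of

$$\mathcal Y(R,k)=\Big\{y\in\mathcal Y \;\Big|\; y_i=0,\ \forall i\in Q\setminus R,\quad \sum_{i\in\bar Q}y_i\le k\Big\},$$

if this set is nonempty. The chosen solutions form a list $L$ of size at most $2^q(n+1)$. Let $L_t=\{y\in L\mid c^Ty\le t\}$. Consider the following linear program, whose variables are $\varepsilon$, $\mu$ and one vector $\xi^y$ for each $y\in L_t$:

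$$v(t)=\max\big\{\varepsilon \;\big|\; \varepsilon\le1,\ \ \mu\in\Xi,\ \ \xi^y\in\Xi(Q,\mu)\text{ and } y^T\xi^y\ge b+\varepsilon,\ \forall y\in L_t\big\}. \tag{2}$$

It is bounded, and it is feasible: take all $\xi^y$ equal to $\mu$ and $\varepsilon$ sufficiently negative.

**Lemma 1** *For every $t$, we have $\Phi(Q)>t$ if and only if $v(t)>0$.*

**Proof:** The inequality $v(t)>0$ says exactly that some $\mu\in\Xi$ excludes every member of $L_t$. By (1) and $L\subseteq\mathcal Y$, it suffices to show that such a $\mu$ excludes every $y\in\mathcal Y$ with $c^Ty\le t$.

Given such a $y$, let $R=\{i\in Q\mid y_i=1\}$ and $k=\sum_{i\in\bar Q}y_i$. Since $y\in\mathcal Y(R,k)$, the solution $y'=y^{R,k}$ exists and belongs to $L_t$. Hence $\xi^Ty'>b$ for some $\xi\in\Xi(Q,\mu)$.

On $Q$ we have $y'\le y$, and on $\bar Q$ the vector $y'$ has at most as many ones as $y$. So there is a permutation $\pi$ of $[n]$, fixing each element of $Q$, with $y'_{\pi(i)}\le y_i$ for all $i$. The permuted vector $(\xi_{\pi(i)})_{i\in[n]}$ still lies in $\Xi(Q,\mu)$, and since $\xi\ge0$,

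$$\sum_{i\in[n]}\xi_{\pi(i)}\,y_i\ \ge\ \sum_{i\in[n]}\xi_{\pi(i)}\,y'_{\pi(i)}\ =\ \xi^Ty'\ >\ b.$$

Thus $\mu$ excludes $y$. $\square$

## 3 Polynomial-time algorithm for constant $q$

### 3.1 Proof of Theorem 2

We run the following algorithm on each of the $\binom nq\le n^q$ query sets and keep the best set.

> **Algorithm 1:** Evaluation of $\Phi(Q)$
>
> 1. Build the list $L$.
> 2. Return the smallest $t\in\{c^Ty\mid y\in L\}$ with $v(t)\le0$, or $+\infty$ if there is none.

*Correctness.* By Lemma 1, $v(t)\le0$ exactly when $t\ge\Phi(Q)$. The output is therefore correct if $\Phi(Q)=+\infty$. Otherwise $\Phi(Q)$ is an integer $z$, and $v(z)\le0<v(z-1)$. Then $L_z\ne L_{z-1}$, so some member of $L$ costs exactly $z$, and the algorithm returns $z$.

*Running time.* To find $y^{R,k}$, solve GenCard-Π with $S=\bar Q$ and bound $k$, after raising the cost of each item of $Q\setminus R$ to $M=1+\sum_i c_i$. The members of $\mathcal Y(R,k)$ keep their cost, which is less than $M$, while all other feasible solutions now cost at least $M$. This single call thus yields $y^{R,k}$ or shows that $\mathcal Y(R,k)$ is empty. Step 1 makes $2^q(n+1)$ such calls. Step 2 solves at most that many linear programs (2), each with $O(2^qn^2)$ variables and constraints. For constant $q$, the total time is polynomial. $\square$

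**Remark 1** *The proof applies unchanged to any nonempty polytope $\Xi\subseteq\mathbb R^n_{\ge0}$ that is invariant under permutations of the coordinates and is given in the input by rational linear inequalities.*

### 3.2 Smaller programs and exact cardinality

The next two remarks are not needed for Theorem 2. They show that the shorter proof loses no efficiency.

**Remark 2** *For the budgeted set $\Xi$, Step 2 needs only $O(q+\log n)$ linear programs, each with $q+1$ variables and $O(2^qn)$ constraints.*

Indeed, the largest weight that a scenario of $\Xi(Q,\mu)$ can put on the unqueried items of $y$ is the smaller of their number and the remaining budget (this is the closed form used in [3]). A suitable $\xi^y$ therefore exists in (2) if and only if both

$$\sum_{i\in Q}\mu_iy_i+\sum_{i\in\bar Q}y_i\ge b+\varepsilon\qquad\text{and}\qquad\sum_{i\in Q}\mu_iy_i+\Gamma-\sum_{i\in Q}\mu_i\ge b+\varepsilon.$$

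We may also set $\mu_i=0$ on $\bar Q$, which leaves $q+1$ variables. Since $v$ is non-increasing, Step 2 can be done by binary search over the costs in $L$. For comparison, the bound in [3, Remark 2] counts $O(2^qn^2)$ linear programs of this order of size.

**Remark 3** *If every $y\in\mathcal Y$ has exactly $d$ ones, then $2^q$ calls to GenCard-Π suffice in Step 1.*

In this case the proof of Lemma 1 uses only pairs with $k=d-|R|$. This recovers the bound of [3, Proposition 4].

### 3.3 Example

The linear program cannot be replaced by a search over the vertices of $\Xi$.

**Example 1** *(Selection) Let $n=q=3$, $p=2$, $b=1$ and $\Gamma=2$. Each vertex of $\Xi$ has a zero coordinate, and it does not exclude the pairs containing that item. However, $\mu=(\frac23,\frac23,\frac23)$ gives every pair the weight $\frac43$, so $\Phi([3])=+\infty$.*

Fractional answers are also what drives the reduction below.

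## 4 Proof of Theorem 1

An instance of Partition consists of positive integers $a_1,\dots,a_m$ with sum $A$, where we may assume $m\ge2$. It asks whether some of them sum to $A/2$. Set

$$n=q=2m,\qquad p=m,\qquad b=1,\qquad\Gamma=2,\qquad c=(a_1,\dots,a_m,0,\dots,0).$$

The only query set is $[n]$, so $\mu$ excludes $y$ exactly when $\mu^Ty>1$. Any subset of $[m]$ can be completed to $m$ items with items of cost zero. Hence the Partition instance is positive if and only if some $y\in\mathcal Y$ costs exactly $A/2$. We show that this holds if and only if $\Phi([n])\le A/2$.

Suppose that $y\in\mathcal Y$ costs $A/2$. Its complement $\mathbf 1-y$ also belongs to $\mathcal Y$ and costs $A/2$. No $\mu\in\Xi$ excludes both, because $\mu^Ty+\mu^T(\mathbf 1-y)\le2$. By (1), $\Phi([n])\le A/2$.

Suppose now that no $y\in\mathcal Y$ costs $A/2$, and define

$$\mu_i=\frac{2(A-c_i)}{(n-1)A},\qquad i\in[n].$$

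These numbers lie in $[0,\frac23]$ and sum to $2$, so $\mu\in\Xi$. Every $y\in\mathcal Y$ has $n/2$ ones, and therefore

$$\mu^Ty=\frac{nA-2c^Ty}{(n-1)A}=1+\frac{A-2c^Ty}{(n-1)A}.$$

Thus $\mu$ excludes every solution of cost less than $A/2$, and by assumption no solution costs exactly $A/2$. By (1), $\Phi([n])>A/2$. $\square$

**Remark 4** *The problem remains NP-hard when $q<n$.*

To see this, append one or more items of cost $A$, keeping $q=2m$ and $p=m$. In the positive case, query the original items and argue as above, taking the complement among those items. In the negative case, extend $\mu$ by zeros. Solutions of cost at most $A/2$ use no new item, and $\mu\in\Xi(Q,\mu)$ for every $Q$. So $\mu$ excludes all of them, whichever set is queried.

## References

[1] Xiaoyu Chen, Samuel German, Jérémy Omer, and Michael Poss. Robust decision-dependent information discovery is harder than robust optimization. *arXiv preprint arXiv:2611.32110*, 2026.

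[2] Xiaoyu Chen, Marc Goerigk, and Michael Poss. The robust selection problem with information discovery. *arXiv preprint arXiv:2501.02510*, 2025.

[3] Xiaoyu Chen and Michael Poss. Decision-dependent information discovery for robust cardinality-constrained combinatorial optimization problems. Extended abstract, LIRMM, University of Montpellier, CNRS.

[4] Jack Edmonds and D. R. Fulkerson. Bottleneck extrema. *Journal of Combinatorial Theory*, 8(3):299–306, 1970.

[5] Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979. Problem SP12.

[6] Grani A. Hanasusanto, Daniel Kuhn, and Wolfram Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

[7] Leonid G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

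[8] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[9] Jérémy Omer, Michael Poss, and Maxime Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. *Open Journal of Mathematical Optimization*, 5, article 5, 2024.

[10] Phebe Vayanos, Angelos Georghiou, and Han Yu. Robust optimization with decision-dependent information discovery. *Management Science*, published online 2025. doi:10.1287/mnsc.2021.00160.
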